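# Lipschitz Near-Best Approximations on Attainable Sets of Separable Max-Min Equations

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Our purpose is to find out how stably an unattainable right-hand side of a max-separable system can be replaced by an attainable one. Tharwat and Zimmermann [9] replace it by a nearest attainable vector in the Chebyshev norm. For fuzzy relational equations this problem was treated in [3], [6], [7], [8], and for other norms in [4]. These works keep the right-hand side fixed. We let it vary, and ask how much accuracy must be given up if its replacement is to depend on it in a Lipschitz way.

Some accuracy must be given up: already for three max-min equations in two unknowns, there may be no continuous choice of a nearest attainable vector. If the error may exceed the optimal one by a factor $1+\varepsilon$, with $\varepsilon>0$, a Lipschitz choice always exists. Its constant is bounded in terms of $\varepsilon$ and the number $m\ge2$ of equations alone. Neither the number of unknowns nor the moduli of continuity of the monotone functions in the system play any role. For the least constant valid for all systems we prove the following.

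- If the extra error is allowed only upwards, the constant is exactly $2\max\{m-1,\ (m-2)(1+2/\varepsilon)\}$. It is attained by solving one monotone inequality for each unknown.
- If the extra error is allowed in both directions, the constant is $2(m-2)/\varepsilon+O(m)$, uniformly in $m$ and $\varepsilon$.
- In the latter case, for attainable sets closed under componentwise minimum, the constant is exactly $\max\{m,\ (m-2)(1+2/\varepsilon)\}$.

We do not determine the term $O(m)$ exactly; it lies between $m-2$ and $5m$.

The closest earlier result known to us is due to Ubhaya [11]. He obtained Lipschitz selections of best uniform approximations from sets that are closed under suprema and under addition of constants. Attainable sets lack the second property, and the conclusion fails for them. Lipschitz constants of order $1/\varepsilon$ for near-best approximation by finite-dimensional subspaces were found by Al'brecht [1]. Continuous near-best selections on nonconvex sets were characterized by Tsar'kov [10]; see also the survey [2]. From [6], [9] we borrow the device of taking the greatest element that satisfies a family of upper constraints. The proofs below are self-contained.

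## 2 Notations and Formulation of the Stability Problem

Let $S=\{1,\dots,m\}$ with $m\ge2$, and let $N=\{1,\dots,n\}$. We write $\wedge$ for minimum, $\vee$ for maximum and $\xi^+=\xi\vee0$. These operations, inequalities, suprema and addition of a scalar act on vectors componentwise. The norm is $\|b\|=\max_i|b_i|$.

Consider the max-separable operator

$$R_i(x)=\max_{j\in N}\bigl(a_{ij}\wedge r_{ij}(x_j)\bigr),\quad i\in S,\qquad h\le x\le H, \tag{1}$$

where $h\le H$ belong to $\mathbb R^n$ and the functions $r_{ij}$ are continuous and nondecreasing. Strict monotonicity, assumed in [9], will not be needed. The attainable set and the optimal error are

$$A=\{R(x): h\le x\le H\},\qquad t(b)=\min_{y\in A}\|y-b\|.$$

Thus $t(b)$ is the value $t^{opt}$ of [9] for the right-hand side $b$. The set $A$ is compact and the function $t$ is 1-Lipschitz. We write $t$ for $t(b)$ when $b$ is understood.

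Let $\varepsilon\ge0$. A map $\pi:\mathbb R^m\to A$ is an *$\varepsilon$-selection* if

$$b-(1+\varepsilon)t(b)\le\pi(b)\le b+(1+\varepsilon)t(b)\qquad\forall b\in\mathbb R^m. \tag{2}$$

It is *one-sided* if, in addition,

$$\pi(b)\ge b-t(b)\qquad\forall b\in\mathbb R^m. \tag{3}$$

Every $\varepsilon$-selection leaves attainable vectors unchanged. Any solution of $R(x)=\pi(b)$ is an approximate solution of $R(x)=b$ with error at most $(1+\varepsilon)t(b)$.

Our problem is

$$\operatorname{Lip}(\pi)\to\min\quad\text{subject to (2), or subject to (2) and (3).}$$

Let $L(m,\varepsilon)$ be the infimum of the numbers $\Lambda$ such that every operator (1) with $m$ rows and any number of unknowns has a $\Lambda$-Lipschitz $\varepsilon$-selection. Define $L^+(m,\varepsilon)$ in the same way for one-sided selections.

Stability is required of the attained vector $R(x)$ and not of $x$. No universal bound is possible for $x$, since the unknowns can be rescaled without changing $A$.

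## 3 Properties of $A$

Put $e=R(h)$. This is the least element of $A$.

**Lemma 3.1**

1. *The supremum of any nonempty subset of $A$ belongs to $A$.*
2. *Every $w\in A$ is joined to $e$ by a continuous nonincreasing path in $A$. In particular, if $e_k\le v\le w_k$, there is $w'\in A$ with $w'\le w$ and $w'_k=v$.*

**Proof:** Let $X$ be a nonempty subset of $[h,H]$. By continuity and monotonicity,

$$R_i(\sup X)=\max_{j\in N}\ \sup_{x\in X}\bigl(a_{ij}\wedge r_{ij}(x_j)\bigr)=\sup_{x\in X}R_i(x).$$

This proves 1. For 2, write $w=R(x)$ and take the path $R((1-s)x+sh)$, $0\le s\le1$. □

We refer to the passage from $w$ to $w'$ as *lowering $w$ to level $v$ in row $k$*.

All our lower bounds come from one system of fuzzy relational equations:

$$R_i(x)=\Bigl(\frac{i-1}{m}\wedge x_1\Bigr)\vee\Bigl(\frac im\wedge x_2\Bigr),\quad i\in S,\qquad x\in[0,1]^2. \tag{4}$$

**Theorem 3.1** *The attainable set of (4) is closed under $\wedge$ and has the following properties.*

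1. *If $m\ge3$, it has no continuous $0$-selection.*
2. *If $\varepsilon>0$, every $\varepsilon$-selection satisfies $\operatorname{Lip}(\pi)\ge\max\{m,\ (m-2)(1+2/\varepsilon)\}$.*
3. *If $\varepsilon>0$, every one-sided $\varepsilon$-selection satisfies $\operatorname{Lip}(\pi)\ge2\max\{m-1,\ (m-2)(1+2/\varepsilon)\}$.*

**Proof:** Replacing $x_1$ by $x_1\vee x_2$ does not change $R(x)$. For $x_1\ge x_2$, distributivity gives

$$R_i(x)=x_1\wedge\frac im\wedge\Bigl(\frac{i-1}m\vee x_2\Bigr).$$

This expression preserves minima, so $A$ is closed under $\wedge$.

Define a staircase $\gamma:[0,m]\to[0,1]^m$ by $\gamma_i(s)=1\wedge(s-i+1)^+$. Then $\sum_i\gamma_i(s)=s$, and

$$(mR_i(x)-i+1)^+=\gamma_i(mx_2)\qquad\forall x\in[0,1]^2.$$

For $0\le\beta\le1$ put $b_i(\beta)=(i-1+\beta)/m$. Since $b(0)=R(1,0)$ and $b(1)=R(1,1)$,

$$m\,t(b(\beta))\le\beta\wedge(1-\beta). \tag{5}$$

Let $\pi$ be a continuous $\varepsilon$-selection, with $\varepsilon\ge0$. The relations

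$$\gamma_i(s(\beta))=\bigl(m\pi_i(b(\beta))-i+1\bigr)^+,\quad i\in S,$$

define a continuous function $s(\beta)$ with $s(0)=0$ and $s(1)=m$.

If $\beta<1/(2+\varepsilon)$, then (2) and (5) give $\gamma_1(s(\beta))\le(2+\varepsilon)\beta<1$, so $s(\beta)<1$. If $\beta>(1+\varepsilon)/(2+\varepsilon)$, they give $\gamma_m(s(\beta))\ge\beta-(1+\varepsilon)(1-\beta)>0$, so $s(\beta)>m-1$. By continuity,

$$s\Bigl(\frac1{2+\varepsilon}\Bigr)\le1,\qquad s\Bigl(\frac{1+\varepsilon}{2+\varepsilon}\Bigr)\ge m-1. \tag{6}$$

For $\varepsilon=0$ and $m\ge3$ these inequalities contradict each other, which proves 1.

Suppose now that $\pi$ is $\Lambda$-Lipschitz. Then so is $\beta\mapsto\gamma(s(\beta))$. We claim that

$$s(\beta')-s(\beta)\le\Lambda(\beta'-\beta)\qquad\text{for }\beta<\beta'. \tag{7}$$

We may assume $s(\beta)<s(\beta')$. Cut the interval $[s(\beta),s(\beta')]$ at the integers, obtaining points $s_0<\dots<s_p$. By the intermediate value theorem there are $\beta=\beta_0<\dots<\beta_p=\beta'$ with $s(\beta_q)=s_q$. Only one coordinate of $\gamma$ moves on $[s_q,s_{q+1}]$, so

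$$s_{q+1}-s_q=\|\gamma(s_{q+1})-\gamma(s_q)\|\le\Lambda(\beta_{q+1}-\beta_q).$$

Summation gives (7).

Applying (7) to the pair $0,1$ and to the two points in (6) proves 2.

If $\pi$ is one-sided, then $\gamma_m(s(\beta))\ge2\beta-1>0$ for $\beta>1/2$, and hence $s(1/2)\ge m-1$. Applying (7) to the pairs $0,\frac12$ and $\frac1{2+\varepsilon},\frac12$ proves 3. □

## 4 Properties of $V(b)$

The staircase shows the source of instability: before one row can be lowered, many other rows may have to be lowered one after another. We therefore strengthen the upper bound on each row by a charge for the heights of the other rows.

Fix $\mu\ge1$. For $w,b\in\mathbb R^m$ put

$$G_i(w,b)=\mu(w_i-b_i-t)+\sum_{q\ne i}(w_q-b_q+t)^+-2(m-2)t,\qquad G=\max_{i\in S}G_i. \tag{8}$$

Each $G_i$ is nondecreasing in $w$. Define

$$V(b)=\{w\in A: G(w,b)\le0\},\qquad \pi^V(b)=\sup\bigl(V(b)\cup\{e\}\bigr).$$

By Lemma 3.1, $\pi^V(b)\in A$. Since $e$ lies below a nearest point to $b$, we always have $e\le b+t$.

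**Lemma 4.1** *For every $b$,*

$$b-t\le\pi^V(b)\le b+\Bigl(1+\frac{2(m-2)}\mu\Bigr)t.$$

**Proof:** If $w\in V(b)$, then $\mu(w_i-b_i-t)\le2(m-2)t$ for every $i$. Together with $e\le b+t$ this gives the upper bound.

For the lower bound fix a row $k$. We may assume $e_k<b_k-t$. Lower a nearest point to level $b_k-t$ in row $k$, obtaining $w\le b+t$. Each positive part in (8) is at most $2t$, and the one with index $k$ vanishes. Hence $G_i(w,b)\le0$ for $i\ne k$. Also,

$$G_k(w,b)\le-2\mu t+2(m-1)t-2(m-2)t=2(1-\mu)t\le0.$$

Thus $w\in V(b)$, and $\pi^V_k(b)\ge b_k-t$. □

**Lemma 4.2** *Let $w\in A$ and $\alpha\ge0$. If $G(w,b)\le\alpha$, then $\pi^V(b)\ge w-\alpha$.*

**Proof:** Suppose that $\pi^V_k(b)<v$, where $v=w_k-\alpha$. Then $v>e_k$, and $v>b_k-t$ by Lemma 4.1. Lower $w$ to level $v$ in row $k$.

The value $G_k$ falls by at least $\mu\alpha\ge\alpha$. For $i\ne k$, the summand of $G_i$ with index $k$ falls by $\alpha$, and no other term increases. The lowered point therefore belongs to $V(b)$, a contradiction. □

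**Theorem 4.1** *For every operator (1) and every $\mu\ge1$, the map $\pi^V$ is a one-sided $\varepsilon$-selection with $\varepsilon=2(m-2)/\mu$, and*

$$\operatorname{Lip}(\pi^V)\le2(\mu+m-2).$$

**Proof:** The first assertion is Lemma 4.1. For the second, write

$$G_i(w,b)=\max_{J\subset S\setminus\{i\}}\Bigl[\mu(w_i-b_i)+\sum_{q\in J}(w_q-b_q)-(\mu+2m-4-|J|)\,t(b)\Bigr]. \tag{9}$$

We have $|J|\le m-1\le\mu+2m-4$. Each bracket is therefore Lipschitz in $b$ with constant

$$\mu+|J|+(\mu+2m-4-|J|)=2(\mu+m-2)=:\Lambda.$$

Let $\delta=\|b-b'\|$ and $w\in V(b)$. Then $G(w,b')\le\Lambda\delta$, and Lemma 4.2 gives $\pi^V(b')\ge w-\Lambda\delta$. Since also $\pi^V(b')\ge e$, we obtain $\pi^V(b')\ge\pi^V(b)-\Lambda\delta$. Interchanging $b$ and $b'$ completes the proof. □

**Corollary 4.1** *Every attainable set is a $2(m-1)$-Lipschitz retract of $\mathbb R^m$. For $m=2$ there is always a 2-Lipschitz choice of a nearest attainable vector.*

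**Proof:** Take $\mu=1$. □

**Remark 1:** The selection is also stable under perturbation of the operator. Let $R'$ be an operator of the form (1) on the same box, with $\|R(x)-R'(x)\|\le\eta$ for all $x$, and let primes denote the corresponding objects. Then $|t(b)-t'(b)|\le\eta$, so (9) gives $G'(R'(x),b)\le G(R(x),b)+\Lambda\eta$. Lemma 4.2 and $\|e-e'\|\le\eta$ show that the two selections differ at $b$ by at most $(\Lambda+1)\eta$.

## 5 Properties of $U(b)$ & $W(b)$

We now drop condition (3) and show that the coefficient of $1/\varepsilon$ can be halved. In this section

$$K=1+\varepsilon,\qquad T=Kt(b),\qquad \ell=b-T.$$

When a comparison point $y\in A$ is given, we write $d=\|y-b\|$. Note that $d\ge t$ and that $d$ is 1-Lipschitz in $b$.

We begin with sets closed under $\wedge$. They include the attainable sets of all systems with one unknown, and that of (4).

**Theorem 5.1** *Let $A$ be closed under $\wedge$, let $\mu\ge1$ and $\varepsilon=(m-2)/\mu$. Then $A$ has an $\varepsilon$-selection with Lipschitz constant at most $2\mu+m-2$.*

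**Proof:** Note that $\mu K=\mu+m-2$. Put

$$F_i(w,y,b)=\mu(w_i-b_i-Kd)+\sum_{q\ne i}(w_q-y_q)^+,$$

$$U(b)=\{w\in A: F_i(w,y,b)\le0\ \ \forall i\in S,\ \forall y\in A\},\qquad\pi(b)=\sup\bigl(U(b)\cup\{e\}\bigr).$$

Taking for $y$ a nearest point, we see that $\pi(b)\le b+T$.

Let $e_k\le v\le R_k(H)$. The set $\{y\in A:y_k\ge v\}$ is nonempty, compact and closed under $\wedge$, so it has a least element $p(k,v)$. By Lemma 3.1 the $k$-th coordinate of $p(k,v)$ equals $v$. The inequality $F_i(w,y,b)\le0$ holds whenever $w\le y$. Hence, to verify $p(k,v)\in U(b)$, it suffices to consider points $y$ with $y_k<v$.

*Lower bound.* Let $\ell_k>e_k$ and $w=p(k,\ell_k)$. Then $w$ lies below every nearest point, so $w\le b+t$. If $y_k<\ell_k$, then $d>T$. Using $y\ge b-d$, we get

$$F_i\le\mu(t-Kd)+(m-2)(t+d)+(d-T)=(\mu-1)(T-d)\le0\qquad(i\ne k),$$

$$F_k\le-\mu K(t+d)+(m-1)(t+d)=(1-\mu)(t+d)\le0.$$

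Thus $w\in U(b)$. It follows that $\pi(b)\ge\ell$.

*Lipschitz bound.* Each $F_i$ is Lipschitz in $b$ with constant $\Lambda=\mu(1+K)=2\mu+m-2$. Let $w\in U(b)$, $\delta=\|b-b'\|$ and $v=w_k-\Lambda\delta$. We show that $\pi_k(b')\ge v$, and may assume $v>e_k$.

If $y_k<v$, replacing $w$ by $p(k,v)\le w$ lowers every $F_i$ by at least $\Lambda\delta$. Replacing $b$ by $b'$ raises it by at most $\Lambda\delta$. So $p(k,v)\in U(b')$, as required. Hence $\pi(b')\ge\pi(b)-\Lambda\delta$, and the assertion follows by symmetry. □

**Remark 2:** A set closed under $\vee$ and $\wedge$ is a median algebra. Theorem 5.1 is in the spirit of the injective metrics on median spaces constructed in [5].

For a general attainable set the element $p(k,v)$ need not exist, and lowering $w$ in row $k$ gains nothing against a point $y$ with $y_k\ge w_k$. We overcome this by comparing $w$ with a point $f\le y$ that lies below the selection itself. A penalty will measure how far $f$ must be lowered to guarantee this.

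Until the end of Theorem 5.2 let $A$ be any attainable set, $m\ge3$ and $0<\varepsilon\le2/3$. Put

$$\mu=(m-2)\Bigl(\frac1\varepsilon+\frac12\Bigr),\qquad\Lambda=(2+\varepsilon)(\mu+m-1).$$

Then

$$\mu\ge2(m-2)\ge m-1,\qquad\mu\varepsilon=(m-2)(1+\varepsilon/2). \tag{10}$$

For $w,f,y\in A$ define

$$D_i(w,f,y,b)=\mu(w_i-b_i-Kd)+\sum_{q\ne i}\bigl(w_q-(f_q\vee\ell_q)\bigr)^+,$$

$$E(f,y,b)=\sum_{q\in S}(f_q-\ell_q)^+-(d+T)+\mu(d-T),$$

$$\Phi(w,f,y,b)=\max_{i\in S}D_i+E^+.$$

Thus $\Phi$ is the largest of the $2m$ numbers $D_i$ and $D_i+E$. The identity

$$\bigl(w_q-(f_q\vee\ell_q)\bigr)^++(f_q-\ell_q)^+=\bigl((w_q\vee f_q)-\ell_q\bigr)^+$$

gives

$$D_i+E=\mu(w_i-b_i)+(f_i-\ell_i)^++\sum_{q\ne i}\bigl((w_q\vee f_q)-\ell_q\bigr)^+-(1+\mu\varepsilon)d-(1+\mu)T. \tag{11}$$

In particular, $D_i+E$ is nondecreasing in $f$. Finally let

$$W(b)=\{w\in A:\ \forall y\in A\ \ \exists f\in A\ \text{ with } f\le y\ \text{ and }\ \Phi(w,f,y,b)\le0\},$$

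$$\pi^W(b)=\sup\bigl(W(b)\cup\{e\}\bigr)\in A.$$

**Lemma 5.1** *For fixed $w,f,y$, the function $\Phi$ is $\Lambda$-Lipschitz in $b$.*

**Proof:** Each $\ell_q$ is $(1+K)$-Lipschitz. So $D_i$ has constant at most $(1+K)(\mu+m-1)=\Lambda$.

As in (9), write (11) as a maximum over the sets $J\subset S$ of those positive parts that are retained. In the expression belonging to $J$, the coefficient of $T$ is $|J|-1-\mu$, which is nonpositive by (10). That expression has Lipschitz constant at most

$$\mu+|J|+(1+\mu\varepsilon)+K(1+\mu-|J|)\le(2+\varepsilon)(\mu+1)+\mu\varepsilon.$$

This is at most $\Lambda$, since $\mu\varepsilon\le(2+\varepsilon)(m-2)$. □

**Lemma 5.2** *Let $u,y\in A$ with $u\le y$. If $E(u,y,b)\le0$, then $u\in W(b)$.*

**Proof:** The function $\xi\mapsto\mu(\xi-b_i)-(\xi-\ell_i)^+$ is nondecreasing. Since $u_i\le b_i+d$, its value at $u_i$ is at most $\mu d-(d+T)$. Therefore

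$$\mu(u_i-b_i)+\sum_{q\ne i}(u_q-\ell_q)^+\le E(u,y,b)+\mu T\le\mu T\qquad\forall i\in S. \tag{12}$$

Let $\bar y\in A$ be arbitrary and put $\bar d=\|\bar y-b\|$. We check that $\Phi(u,e,\bar y,b)\le0$. For these arguments, (12) gives

$$D_i\le\mu T-\mu K\bar d\le0.$$

Further, $e\le u$ and $e\le\bar y\le b+\bar d$. So (11) and (12) give

$$D_i+E\le\mu T+(\bar d+T)-(1+\mu\varepsilon)\bar d-(1+\mu)T=-\mu\varepsilon\bar d\le0.$$

Hence $u\in W(b)$. □

**Lemma 5.3** *For every $b$ we have $b-T\le\pi^W(b)\le b+T$.*

**Proof:** Let $w\in W(b)$ and take for $y$ a nearest point. The inequality $D_i\le0$ gives $w_i\le b_i+T$. Together with $e\le b+t$ this proves the upper bound.

Suppose that $\pi^W_k(b)<\ell_k$ for some $k$. Then $e_k<\ell_k$. Lower a nearest point to level $\ell_k$ in row $k$, obtaining $w\le b+t$. We show that $w\in W(b)$, which is a contradiction.

Let $y\in A$. If $y_k\ge\ell_k$, obtain $f$ by lowering $y$ to level $\ell_k$ in row $k$. Otherwise put $f=y$. In both cases $w\vee f\le b+d$ and $w_k\vee f_k=\ell_k$. Hence each of the $m$ positive parts in (11) is at most $d+T$, and the one with index $k$ vanishes. Consequently, for every $i$,

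$$\begin{aligned}D_i+E&\le\mu t+(m-1)(d+T)-(1+\mu\varepsilon)d-(1+\mu)T\\&=(m-2)(d+T)-\mu\varepsilon(d+t)\le0.\end{aligned}$$

The last step uses (10) and the inequality $d+T\le(1+\varepsilon/2)(d+t)$, which holds because $t\le d$. If $E\ge0$, this proves $\Phi\le0$.

Let $E<0$. Lemma 5.2 gives $f\le\pi^W(b)$, so $f_k<\ell_k$. By the choice of $f$, this means that $f=y$ and $y_k<\ell_k$. Hence $d>T$, and

$$D_i\le\mu(t-KT)+(m-2)(t+T)=(m-2-\mu\varepsilon)(t+T)\le0\qquad(i\ne k),$$

$$D_k\le-\mu(T+KT)+(m-1)(t+T)=(m-1-\mu K)(t+T)\le0.$$

So $\Phi\le0$ in this case too, and $w\in W(b)$. □

**Theorem 5.2** *Let $m\ge3$ and $0<\varepsilon\le2/3$. For every operator (1), the map $\pi^W$ is an $\varepsilon$-selection, and*

$$\operatorname{Lip}(\pi^W)\le\Lambda\le\frac{2(m-2)}\varepsilon+5m.$$

**Proof:** The first assertion is Lemma 5.3. As before, the Lipschitz bound follows once we show that $\pi^W(b')\ge w-\Lambda\delta$ for all $w\in W(b)$, where $\delta=\|b-b'\|$.

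Suppose instead that

$$\pi^W_k(b')<v,\qquad\text{where } v=w_k-\Lambda\delta. \tag{13}$$

Then $e_k<v$. Lower $w$ to level $v$ in row $k$, obtaining $w'$. We show that $w'\in W(b')$, contradicting (13).

Let $y\in A$, and choose $f\le y$ in $A$ with $\Phi(w,f,y,b)\le0$. By Lemma 5.1,

$$\Phi(w,f,y,b')\le\Lambda\delta.$$

If $E(f,y,b')\le0$, put $f'=f$. Otherwise follow a nonincreasing path in $A$ from $f$ to $e$. Let $f'$ be a point on it with $E(f',y,b')=0$, or $f'=e$ if there is no such point. In this second case $E$ is nonnegative at both $f$ and $f'$. So at both points $\Phi=\max_i(D_i+E)$, which is nondecreasing in $f$ by (11). In either case,

$$f'\le y,\qquad\Phi(w,f',y,b')\le\Lambda\delta.$$

By construction, $f'=e$ or $E(f',y,b')\le0$. Lemma 5.2 therefore gives $f'\le\pi^W(b')$. With $\ell'=b'-Kt(b')$, Lemma 5.3 and (13) now yield

$$f'_k\vee\ell'_k\le\pi^W_k(b')<v.$$

It follows that replacing $w$ by $w'$ lowers every $D_i(\cdot,f',y,b')$ by at least $w_k-v=\Lambda\delta$. For $i\ne k$ this happens in the summand with index $k$, and for $i=k$ in the first term. The value of $E$ does not change. Thus $\Phi(w',f',y,b')\le0$, and so $w'\in W(b')$.

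Finally, since $\varepsilon\le2/3$,

$$\Lambda=\frac{2(m-2)}\varepsilon+(m-2)+(2+\varepsilon)\Bigl(\frac{3m}2-2\Bigr)\le\frac{2(m-2)}\varepsilon+5m.$$

□

We can now answer the question of Section 2.

**Theorem 5.3** *Let $m\ge2$ and $\varepsilon>0$. Then*

$$L^+(m,\varepsilon)=2\max\Bigl\{m-1,\ (m-2)\Bigl(1+\frac2\varepsilon\Bigr)\Bigr\}, \tag{14}$$

$$\max\Bigl\{m,\ (m-2)\Bigl(1+\frac2\varepsilon\Bigr)\Bigr\}\le L(m,\varepsilon)\le\min\Bigl\{L^+(m,\varepsilon),\ \frac{2(m-2)}\varepsilon+5m\Bigr\}. \tag{15}$$

*In particular, $\varepsilon L(m,\varepsilon)\to2(m-2)$ as $\varepsilon\to0$. If only attainable sets closed under $\wedge$ are admitted, the least constant for $\varepsilon$-selections equals the left-hand side of (15).*

**Proof:** All lower bounds are contained in Theorem 3.1. For the upper bounds, note that an $\varepsilon'$-selection with $\varepsilon'\le\varepsilon$ is also an $\varepsilon$-selection.

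Theorem 4.1 with $\mu=\max\{1,2(m-2)/\varepsilon\}$ gives (14). Theorem 5.1 with $\mu=\max\{1,(m-2)/\varepsilon\}$ gives the last assertion. Clearly $L\le L^+$.

It remains to prove $L\le2(m-2)/\varepsilon+5m$. For $m\ge3$ and $\varepsilon\le2/3$ this is Theorem 5.2. For $m=2$ we have $L^+=2$. For $\varepsilon\ge2/3$ it follows from (14), because $2(m-1)\le5m$ and

$$2(m-2)\Bigl(1+\frac2\varepsilon\Bigr)\le\frac{2(m-2)}\varepsilon+5(m-2).$$

□

**Remark 3:** The two sides of (15) always differ by a factor of at most 2. We do not know whether the left-hand side is the exact value of $L(m,\varepsilon)$ for $m\ge3$.

## 6 Algorithm for Calculating $\pi^V(b)$

The selection attaining (14) can be calculated separately for each unknown.

**Step 1:** Find $t=t(b)$. This is the problem treated in [9]; for fuzzy relational equations a closed formula is given in [3].

**Step 2:** Put $\mu=\max\{1,2(m-2)/\varepsilon\}$.

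**Step 3:** For each $j\in N$ let

$$c^j(s)=R(h_1,\dots,h_{j-1},s,h_{j+1},\dots,h_n).$$

The function $G(c^j(s),b)$ given by (8) is continuous and nondecreasing in $s$. Let $x_j^*$ be the largest $s\in[h_j,H_j]$ at which it is nonpositive. If there is no such $s$, let $x_j^*=h_j$.

**Step 4:** Accept $x^*$ as the approximate solution. Then $\pi^V(b)=R(x^*)$.

To justify Step 4, note that each $c^j(x_j^*)$ belongs to $V(b)\cup\{e\}$. Hence $R(x^*)=\bigvee_jc^j(x_j^*)\le\pi^V(b)$. Conversely, let $R(x)\in V(b)$. Then $c^j(x_j)\le R(x)$, so $c^j(x_j)\in V(b)$ and $x_j\le x_j^*$ for every $j$. Thus $R(x)\le R(x^*)$, and also $e\le R(x^*)$.

### Example

Take the system (4) with $m=3$, scaled by 3:

$$R_i(x)=((i-1)\wedge x_1)\vee(i\wedge x_2),\quad i=1,2,3,\qquad x\in[0,3]^2.$$

Let $b=(\beta,\,1+\beta,\,2+\beta)$ with $0\le\beta\le1$. The vectors $(0,1,2)$ and $(1,2,3)$ are attainable, and every $x$ satisfies $R_1(x)=1$ or $R_3(x)\le2$. Hence $t=\beta\wedge(1-\beta)$.

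For $\beta<1/2$ every optimal $x$ has $x_2<1$, so $R_2(x)\le1$. For $\beta>1/2$ every optimal $x$ has $x_2>2$, so $R_2(x)=2$. Every choice of a nearest attainable vector therefore jumps at $\beta=1/2$.

Now allow $\varepsilon=1/2$, so that $\mu=4$. Step 3 gives $x_1^*=3$ for all $\beta$. The condition on $x_2$ is

$$x_2+3(1\wedge x_2)\le10\beta\quad\text{if }\beta\le\tfrac12,\qquad\qquad x_2\le1+2\beta\quad\text{if }\beta\ge\tfrac12.$$

Consequently

$$\pi^V(b)=\begin{cases}(5\beta/2,\ 1,\ 2)&\text{if }0\le\beta\le2/5,\\(1,\ 10\beta-3,\ 2)&\text{if }2/5\le\beta\le1/2,\\(1,\ 2,\ 1+2\beta)&\text{if }1/2\le\beta\le1.\end{cases}$$

The error never exceeds $\frac32t$, with equality at $\beta=2/5$. The jump has been replaced by a segment of slope $10=L^+(3,\frac12)$.
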